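Claude

*Autonomous unpublished manuscript*

UDC 517.98:519.6

MATHEMATICS

# UNSTABLE EXTREMAL PROBLEMS WITH NEARLY QUASICONVEX FUNCTIONALS AND THE UNIFORM BANACH–SAKS PROPERTY

**Abstract.** We study solvable minimization problems in a separable Banach space, for lower semicontinuous functionals known with a small uniform error. Quasiconvexity is weakened as follows: the midpoint of two points of a sublevel set, at distance $t$ from each other, lies within $t\omega(t)$ of a point of that set. Here $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing. If $\omega$ satisfies the Dini condition, a regularizing algorithm exists exactly in the reflexive spaces. If $\omega(0+)=0$ and the Dini condition fails, one exists exactly in the spaces with the uniform Banach–Saks property. In infinite-dimensional Hilbert space, one exists exactly when $\omega(0+)<(\sqrt2-1)/2$.

**1.** Let $X$ be a real separable Banach space and $F:X\to(-\infty,+\infty]$ a lower semicontinuous functional, not identically $+\infty$. A constraint $x\in M$ is included by putting $F=+\infty$ outside $M$. Our subject is the problem

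$$\inf_{x\in X}F(x)=F_0. \tag{1}$$

Its set of solutions is denoted by $\Omega_0$. Even when $\Omega_0\neq\varnothing$, a minimizing sequence need not approach $\Omega_0$, and a regularization in the sense of A. N. Tikhonov $^{(1)}$ is required.

V. F. Sholokhovich $^{(2)}$ replaced a priori compactness by geometry. He showed that the elements of least norm in the sets of near-minimizers converge strongly for all quasiconvex functionals precisely in the $E$-spaces. By Kadec's renorming theorem $^{(3)}$, his method is available in every separable reflexive space. It rests on the weak closedness of the sublevel sets, and an assumption of this kind remains standard in variational regularization (see, for example, $^{(4)}$).

In this paper we ask how much of the quasiconvexity is needed when any algorithm at all is admitted. The functionals considered need not be weakly lower semicontinuous, and the method of least norm fails for them even in Hilbert space. We give a different method and prove that it works whenever any method does, for every modulus of nonconvexity that vanishes at zero. Only two classes of spaces occur, and the Dini condition decides between them.

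Several ideas are taken from earlier work. Our condition on sublevel sets bounds the modulus of nonconvexity studied in $^{(5)}$; it is a two-point relative of Michael's paraconvexity $^{(6)}$. The distance from an approximately convex set to its convex hull is known to be governed by $B$-convexity $^{(7,8)}$. Series of Dini type occur in the theory of approximately midconvex functions $^{(9)}$. Entropy as a nearly affine function on $\ell_1$ goes back to $^{(10)}$. The link between regularizability and Baire classes is due to Vinokurov $^{(11)}$, and the coding of trees in nonreflexive spaces is a familiar device $^{(12)}$.

**2.** We write $\rho(x,C)$ for the distance from $x$ to $C$, and $B(z,r)$ for a closed ball. A **modulus** is a positive nondecreasing function $\omega$ on $(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. Positive constants are moduli. Put $\gamma(t)=t\omega(t)$ and $\gamma(0)=0$. Then $\gamma(Kt)\le K^2\gamma(t)$ for $K\ge1$. The **Dini condition** is

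$$\int_0^1\frac{\omega(t)}{t}\,dt<\infty. \tag{2}$$

A set $C$ is **$\omega$-convex** if for any $x,y\in C$ there is $z\in C$ with

$$\Big\|z-\frac{x+y}2\Big\|\le\gamma(\|x-y\|). \tag{3}$$

A functional is **$\omega$-quasiconvex** if all its sublevel sets $\{F\le c\}$ are $\omega$-convex. For $\gamma=0$ this would be the definition of quasiconvexity in $^{(2)}$. Let $Q_\omega(X)$ be the class of lower semicontinuous $\omega$-quasiconvex functionals for which (1) is solvable.

Such functionals arise from nonlinear changes of variable. Let $\Psi$ be a bijection of $X$ whose derivative has modulus of continuity $w$ and whose inverse is $K$-Lipschitz, $K\ge1$. If $H$ is quasiconvex, then $H\circ\Psi^{-1}$ is $\omega$-quasiconvex with $\omega=K^2w/4$.

The class $Q_\omega(X)$ is **regularizable** if there is a map $R(G,\delta)\in X$ such that, for every $F\in Q_\omega(X)$,

$$\sup\{\rho(R(G,\delta),\Omega_0):\ F-\delta\le G\le F+\delta\}\to0\qquad(\delta\to0).$$

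No continuity, measurability or computability is required of $R$.

Put

$$b_k(X)=\sup\ \inf_{n_1<\dots<n_k}\Big\|\frac{x_{n_1}+\dots+x_{n_k}}k\Big\|,$$

where the supremum is over the weakly null sequences in the unit ball. Averaging successive blocks gives $b_{kl}\le b_kb_l$ and $b_N\le b_k+k/N$. Hence either $b_k\to0$, or $b_k=1$ for all $k$. We say that $X$ has the **uniform Banach–Saks property** if it is reflexive and $b_k(X)\to0$ (cf. $^{(13)}$).

Uniformly convex spaces have this property, and so does $(\sum\ell_1^n)_{\ell_2}$, which is not $B$-convex. Tsirelson's space lacks it, and so does the $E$-space $(\sum\ell_{p_n})_{\ell_2}$ with $p_n\downarrow1$.

To closed sets $X=C_0\supset C_1\supset\cdots$ we attach the lower semicontinuous functional

$$F(x)=\inf\{2^{-n}:x\in C_n\}. \tag{4}$$

It is $\omega$-quasiconvex if the sets $C_n$ and their intersection are $\omega$-convex.

This gives a counterexample to the method of least norm for every modulus. In the Hilbert space $\mathbb R\oplus\ell_2$ put $\varepsilon=\omega(1)$, $a=\varepsilon+1/\varepsilon$, and

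$$C_n=\{(a-\varepsilon\|u\|^2,\ u):\ \|u\|\le\tfrac12,\ u_1=\dots=u_n=0\},\qquad n\ge1.$$

These sets are $\omega$-convex, since $\varepsilon\|u-v\|^2/4\le\gamma(\|u-v\|)$ for $\|u-v\|\le1$. The functional (4) has the unique minimizer $(a,0)$. But every element of least norm in $C_n$ has $\|u\|=1/2$.

**3.** We now state the results.

**Theorem 1.** *Let the modulus $\omega$ satisfy (2). For a separable Banach space $X$ the following are equivalent:*

a) *the class $Q_\omega(X)$ is regularizable;*

b) *$X$ is reflexive.*

**Theorem 2.** *Let $\omega(0+)=0$, and let the integral in (2) diverge. For a separable Banach space $X$ the following are equivalent:*

a) *the class $Q_\omega(X)$ is regularizable;*

b) *$X$ has the uniform Banach–Saks property.*

The same property governs constant moduli, both for regularization and for the existence of solutions.

**Theorem 3.** *For a separable Banach space $X$ the following are equivalent:*

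a) *$Q_\theta(X)$ is regularizable for some constant $\theta>0$;*

b) *for some constant $\theta>0$, every lower semicontinuous $\theta$-quasiconvex functional that has a bounded minimizing sequence attains its infimum;*

c) *$X$ has the uniform Banach–Saks property.*

Put $\theta_p=2^{-1/p}-\frac12$, so that $\theta_2=(\sqrt2-1)/2$.

**Theorem 4.** *Let $X=\ell_p$ with $1<p<\infty$, or $X=L_p[0,1]$ with $1<p\le2$. For any modulus $\omega$ the following are equivalent:*

a) *the class $Q_\omega(X)$ is regularizable;*

b) *$\omega(0+)<\theta_p$.*

In all the positive cases, the algorithm of Sec. 5 produces elements $x_\delta$ with $F(x_\delta)\le F_0+5\delta$. They converge strongly to a solution that does not depend on the errors in the data. In the negative cases, much more than regularizability fails.

**Theorem 5.** *Suppose that one of the following holds:*

1) *$X$ is not reflexive;*
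2) *$X$ lacks the uniform Banach–Saks property, and the integral in (2) diverges;*
3) *$X$ contains $\ell_p$ isometrically, $1<p<\infty$, and $\omega(0+)\ge\theta_p$.*

*Then there is $f\in X^*$ with the following property. For every Borel set $A\subset\{0,1\}^{\mathbb N}$ there are functionals $F^s\in Q_\omega(X)$, $s\in\{0,1\}^{\mathbb N}$, with values in $[0,1]$ and minimum $0$, such that:*

a) *$\sup|F^s-F^{s'}|\le2^{-n}$ whenever $s$ and $s'$ agree in the first $n$ places;*

b) *$f(x)=\mathbf 1_A(s)$ for every minimizer $x$ of $F^s$.*

**4.** The positive results rest on the following substitute for weak closedness. For a decreasing sequence of nonempty $\omega$-convex sets $C_n$, put

$$\varphi(z)=\lim_{n\to\infty}\rho(z,C_n).$$

If this function is finite at one point, it is finite everywhere and $1$-Lipschitz.

**Lemma 1.** *Suppose that one of the following holds:*

(i) *$X$ is reflexive and $\omega$ satisfies (2);*

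(ii) *$X$ has the uniform Banach–Saks property and $\omega(0+)<\theta_X$, where $\theta_X>0$ is a constant defined in the proof;*

(iii) *$X$ is one of the spaces of Theorem 4 and $\omega(0+)<\theta_p$.*

*Then there are $r_0>0$ and $L\ge1$, depending only on $X$ and $\omega$, such that whenever $\varphi(z)<r\le r_0$ there is a point $z'$ with*

$$\|z'-z\|\le Lr,\qquad\varphi(z')\le r/8.$$

*If $\omega$ is constant, $r_0$ may be chosen arbitrarily.*

**Proof.** Choose $x_n\in C_n\cap B(z,r)$. Since the sets decrease, we may pass to subsequences freely. In particular we may assume that $x_n$ converges weakly to some $u\in B(z,r)$.

*Case* (i). Put

$$\eta(d)=\exp\Big(2\sum_{l\ge0}\omega\big((3/4)^ld\big)\Big)-1.$$

By (2), $\eta(d)\to0$ as $d\to0$. Let $C$ be $\omega$-convex and $\omega(d)\le1/4$. We first show that

$$\rho\big(y+t(x-y),C\big)\le t\,d\,\eta(d)\qquad(x,y\in C,\ \|x-y\|\le d,\ t=2^{-k}). \tag{5}$$

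Put $y_0=x$, and let $y_k\in C$ be given by (3) for the pair $y,y_{k-1}$. Then $\|y_k-y\|\le(3/4)^kd$. The vectors $v_k=2^k(y_k-y)$ therefore satisfy

$$\|v_k-v_{k-1}\|\le2\,\omega\big((3/4)^{k-1}d\big)\,\|v_{k-1}\|.$$

By induction,

$$\|v_k-v_0\|\le\|v_0\|\Big(\prod_{l<k}\big(1+2\omega((3/4)^ld)\big)-1\Big)\le d\,\eta(d).$$

This is (5).

Now suppose $\omega(5r)\le1/4$. Let $v$ be the arithmetic mean of points $a_1,\dots,a_N\in C\cap B(z,r)$, repetitions allowed, and let $D=\rho(v,C)\le2r$. For small $t=2^{-k}$ choose $p_0\in C$ with $\|p_0-v\|\le D+t^2$. By (5) we can choose successively

$$p_i=p_{i-1}+t(a_i-p_{i-1})+e_i\in C,\qquad\|e_i\|\le5rt\,\eta(5r)+t^2,\qquad i=1,\dots,N.$$

Indeed, $p_{i-1}-p_0=O(t)$, and so $\|a_i-p_{i-1}\|\le4r+O(t)\le5r$. Summing, we get

$$p_N-v=(1-Nt)(p_0-v)+\sum_ie_i+O(t^2).$$

Hence $D\le(1-Nt)D+5Nrt\,\eta(5r)+O(t^2)$. Letting $t\to0$ gives $D\le5r\,\eta(5r)$.

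By Mazur's theorem, for each $n$ the point $u$ is a norm limit of such means formed in $C_n$. Thus $\varphi(u)\le5r\,\eta(5r)\le r/8$ for small $r$, and we take $z'=u$.

*Case* (ii). Fix $m\geq 1$ with $b_{2^m}(X)<1/32$, and define $\theta_X$ by $(1+2\theta_X)^m=17/16$. Choose $r_0$ with $\omega(3r_0)\le\theta_X$.

Since $\|x_j-u\|\le2r$, for each $n$ there are $2^m$ terms $x_j$ with $j\ge n$ whose mean is within $r/16$ of $u$. Join these terms in pairs by (3), inside $C_n$. Join the resulting points in pairs, and so on, for $m$ rounds.

Let $\varepsilon_i$ bound the distance from the points of round $i$ to the corresponding exact means, with $\varepsilon_0=0$. The exact means lie in $B(z,r)$. So, as long as $\varepsilon_{i-1}\le r/2$, we may take

$$\varepsilon_i=\varepsilon_{i-1}+2\theta_X(r+\varepsilon_{i-1}).$$

This gives $r+\varepsilon_i=(1+2\theta_X)^ir$ and $\varepsilon_m=r/16$. Therefore $\rho(u,C_n)\le r/8$ for all $n$, and again we take $z'=u$.

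*Case* (iii). Put $\kappa=2^{1/p}$. We use two facts, valid for every $\varepsilon>0$.

(A) A sequence in $B(0,d)$ has a subsequence of diameter at most $(\kappa+\varepsilon)d$.

(B) A sequence of diameter at most $d$ has a subsequence $(a_n)$ whose midpoints $(a_{2n-1}+a_{2n})/2$ form a set of diameter at most $(\kappa/2+\varepsilon)d$.

In $\ell_p$, subtract the weak limit of a subsequence. A further subsequence is then an arbitrarily small perturbation of disjointly supported vectors of a common norm $c$. In (A) we have $c\le d$, and the mutual distances are close to $\kappa c$. In (B) we have $\kappa c\le d$, and the distances between midpoints are close to $\kappa^2c/2$. Both facts follow.

In $L_p$ with $p\le2$, the kernel $|s|^p+|t|^p-|s-t|^p$ is positive semidefinite (see $^{(14)}$). Hence

$$\sum_{i,j\le N}\|a_i-a_j\|^p\le2N\sum_{i\le N}\|a_i\|^p,$$

and (A) follows from Ramsey's theorem.

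For (B) in $L_p$, use Ramsey's theorem to pass to a subsequence along which

$$\|(a_i-a_k)+(a_j-a_l)\|\qquad\text{and}\qquad\|(a_i-a_k)-(a_j-a_l)\|$$

have limits as $i<j<k<l$ and $i\to\infty$. The space $L_p$ is stable $^{(15)}$, so the limit of the norm of such a linear combination is unchanged when the coefficients are permuted. The two limits are therefore equal. By Clarkson's inequality $\|x+y\|^p+\|x-y\|^p\le2\|x\|^p+2\|y\|^p$, their common value is at most $\kappa d$. This proves (B).

Choose $r_0$ with $\theta:=\omega(2r_0)<\theta_p$, and then $\varepsilon$ with

$$q:=\kappa/2+\varepsilon+(\kappa+\varepsilon)\theta<1.$$

Suppose that $a_n\in C_n$ is a sequence of diameter at most $d\le2r_0$. Pass to the subsequence given by (B). By (3) there are points

$$a_n'=\frac{a_{2n-1}+a_{2n}}2+e_n\in C_n,\qquad\|e_n\|\le\theta d.$$

Applying (A) to $(e_n)$, we obtain a subsequence of $(a'_n)$ of diameter at most $qd$. Each of its terms is within $2d$ of each $a_j$.

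Start from $(x_n)$ and $d=2r$, and repeat this step $i$ times, where $2q^i\le1/8$. Any term $z'$ of the last sequence satisfies $\varphi(z')\le r/8$ and $\|z'-z\|\le r+4r/(1-q)$.

Finally, a constant modulus can occur only in cases (ii) and (iii), and there it imposes no restriction on $r_0$. ∎

**5.** We describe the algorithm, under the hypotheses of Lemma 1. Fix a dense sequence $(w_j)$ in $X$, and put $r_k=2^{-k}r_0$. Given $G$ and $\delta$, let

$$\Omega_\delta=\{x:G(x)\le\inf G+3\delta\},\qquad\varphi_\delta(z)=\rho(z,\Omega_\delta).$$

Only the points $w_j$ with $j\le1/\delta$ are examined. Let $z_1^\delta$ be the first of them with $\varphi_\delta(w_j)\le r_1$. Let $z_{k+1}^\delta$ be the first of them with

$$\varphi_\delta(w_j)\le r_{k+1},\qquad\|w_j-z_k^\delta\|\le3Lr_k. \tag{6}$$

Stop when there is no such point, or when $k\ge1/\delta$. If $z_k^\delta$ is the last point obtained, take for $x_\delta=R(G,\delta)$ any point of $\Omega_\delta$ within $2r_k$ of it. If $z_1^\delta$ is undefined, take any point of $\Omega_\delta$. Thus the method uses finitely many problems of least distance to $\Omega_\delta$.

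To prove convergence, let $F\in Q_\omega(X)$ and $C(t)=\{F\le F_0+t\}$. Define $\varphi$ by the sets $C(1/n)$. They are closed, so $\varphi$ vanishes exactly on $\Omega_0$. For all admissible $G$ we have $C(\delta)\subset\Omega_\delta\subset C(5\delta)$. Hence $F(x_\delta)\le F_0+5\delta$, and

$$\rho(z,C(5\delta))\le\varphi_\delta(z)\le\varphi(z). \tag{7}$$

The left side of (7) tends to $\varphi(z)$ as $\delta\to0$.

Define points $z_k$ by the same rule, with $\varphi$ in place of $\varphi_\delta$ and with no bound on $j$ or $k$. The point $z_1$ exists because $\Omega_0\ne\varnothing$. Suppose $z_k$ exists. Lemma 1 with $r=2r_k$ gives $z'$ such that $\varphi(z')\le r_{k+1}/2$ and $\|z'-z_k\|\le2Lr_k$. Every $w_j$ within $r_{k+1}/2$ of $z'$ passes both tests, so $z_{k+1}$ exists.

The sequence $(z_k)$ converges to a point $x_0$, and $\|z_k-x_0\|\le6Lr_k$. Moreover $\varphi(x_0)=0$, so $x_0\in\Omega_0$.

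We claim that for each $k$ we have $z_k^\delta=z_k$ for all sufficiently small $\delta$, uniformly in $G$. Assume this for the preceding indices. By (7), the point $z_k$ passes the tests defining $z^\delta_k$. Each of the finitely many earlier $w_j$ either fails the distance test or has $\varphi(w_j)>r_k$. In the latter case $\varphi_\delta(w_j)>r_k$ for small $\delta$, again by (7). The claim follows.

For such $\delta$, the second inequality in (6) gives $\|x_\delta-z_k\|\le(6L+2)r_k$. Consequently $x_\delta\to x_0$, uniformly in $G$.

This proves b) ⇒ a) in Theorems 1, 2 and 4, and c) ⇒ a) in Theorem 3.

For c) ⇒ b) in Theorem 3, take $\theta<\theta_X$ and $C_n=\{F\le c_n\}$, where $c_n$ decreases strictly to $F_0$. A bounded minimizing sequence makes $\varphi(0)$ finite. Take $r_0>\varphi(0)$ and apply Lemma 1 repeatedly, halving $r$ each time. We obtain a Cauchy sequence whose limit is a zero of $\varphi$, that is, a minimizer.

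**6.** For the negative results we place a slightly bent copy of the simplex

$$\Delta=\Big\{\lambda\in\ell_1:\ \lambda_j\ge0,\ \sum_j\lambda_j=1\Big\}$$

in $X$ as a closed set. Recall that on $\Delta$ coordinatewise convergence coincides with norm convergence.

**Lemma 2.** *Under the hypotheses of Theorem 5 there are a closed set $Z\subset X$, a continuous map $\Lambda:Z\to\Delta$ and a functional $f\in X^*$ such that:*

(P1) *for any $x,y\in Z$ there is $z\in Z$ satisfying (3) with $\Lambda z=(\Lambda x+\Lambda y)/2$;*

(P2) *$\Lambda(Z)$ contains every $\lambda$ with $\sum\lambda_j\log(1/\lambda_j)<\infty$, and the unit vectors have preimages in a fixed bounded set;*

(P3) *$f(x)=0$ if $(\Lambda x)_1=0$, and $f(x)=1$ if $(\Lambda x)_1=1/2$.*

**Proof.** In each case $f$ is a Hahn–Banach extension of a multiple of a coordinate functional, and (P3) is immediate.

*Case* 1). Take $0\ne g\in X^*$. The intersection of the hyperplane $\{g=1\}$ with a large ball is not relatively weakly compact. By the Kadec–Pełczyński criterion ($^{(16)}$, Theorem 1.5.6), it contains a basic sequence $(y_j)$. Put

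$$Z=\Big\{\sum\lambda_jy_j:\lambda\in\Delta\Big\},\qquad\Lambda\Big(\sum\lambda_jy_j\Big)=\lambda.$$

A limit $x$ of points of $Z$ has nonnegative coordinates with sum $g(x)=1$. Hence $Z$ is closed. Property (P1) holds with $z=(x+y)/2$, and (P2) is clear.

*Case* 3). Put $Z=\{x\in\ell_p:x\ge0,\ \|x\|=1\}$ and $\Lambda x=(x_j^p)$. For $a\ge b\ge0$, apply the triangle inequality to $(a,b)=b(1,1)+(a-b)(1,0)$. Together with the inequality between means, this gives

$$0\le\Big(\frac{a^p+b^p}2\Big)^{1/p}-\frac{a+b}2\le\theta_p\,(a-b).$$

Since $\omega\ge\theta_p$, property (P1) follows coordinatewise. Property (P2) is clear.

*Case* 2). By Case 1) we may assume that $X$ is reflexive, so that $b_k(X)=1$ for all $k$. Put

$$K_m=72\cdot8^m,\qquad\varepsilon_m=2^{-m}K_m^{-2}.$$

Since the integral in (2) diverges, there are integers $N_m$ with

$$\varepsilon_mI_m\ge m,\qquad I_m=\int_{1/N_m}^1\frac{\omega(u)}u\,du. \tag{8}$$

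*Step 1.* We construct a basic sequence $(y_j)_{j\ge0}$ in the unit ball such that, for every $m$ and every convergent series $\sum a_jy_j$,

$$\sum_{j\in E}|a_j|\le K_m\Big\|\sum_{j\ge0}a_jy_j\Big\|\qquad\text{if }|E|\le2N_m\le\min E. \tag{9}$$

The idea of combining countably many spreading models in one sequence is from $^{(17)}$.

Put $k_m=2N_m$. For each $m$ choose a weakly null sequence $(x^m_n)_n$ in the unit ball, all of whose means of $k_m$ distinct terms have norm at least $1/2$. For $t\in\ell_1$ put $y_n^t=\sum_mt_mx_n^m$. By Ramsey's theorem and a diagonal argument, we may assume that

$$\nu_t(a)=\lim_{\substack{n_1<\dots<n_k\\ n_1\to\infty}}\Big\|\sum_{i\le k}a_iy^t_{n_i}\Big\|$$

exists for all $t\in\ell_1$ and all finite sequences $a$. (It is enough to arrange this for rational finitely supported $t$ and rational $a$.)

Let $q_m(t)=\nu_t(1/k_m,\dots,1/k_m)$, with $k_m$ entries. This is a seminorm in $t$. It is at most $\|t\|_1$, and it is at least $1/2$ at the $m$-th unit vector. We can therefore choose successively $t_m=\pm8^{-m}$ so that

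$$q_m(t_1,\dots,t_m,0,\dots)\ge8^{-m}/2.$$

For the resulting $t$ we have $q_m(t)\ge8^{-m}(1/2-1/7)\ge8^{-m}/3$ for all $m$.

Write $y_n=y_n^t$ and $\nu=\nu_t$. The sequence $(y_n)$ is weakly null and lies in the unit ball, and its norms tend to a positive limit. Hence $\nu$ is a norm that is invariant under spreading of the coordinates and does not increase when coordinates are deleted (Brunel–Sucheston; see $^{(16)}$).

Let $a\ge0$ be supported in $\{1,\dots,k\}$, where $k=k_m$. The sum of its shifts by $0,\dots,2k-1$ has at least $k$ coordinates equal to $\sum a_i$. Therefore

$$2k\,\nu(a)\ge k\,q_m(t)\sum a_i.$$

For arbitrary signs, apply this to the larger of the positive and negative parts. We get

$$\nu(a)\ge\frac{8^{-m}}{12}\sum|a_i|\qquad\text{for all }a\in\mathbb R^{k_m}. \tag{10}$$

Now pass to a basic subsequence such that, whenever $|E|\le\min E$,

$$\tfrac12\,\nu\big((a_j)_{j\in E}\big)\le\Big\|\sum_{j\in E}a_jy_j\Big\|\le3\Big\|\sum_ja_jy_j\Big\|.$$

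The left inequality is obtained from the definition of $\nu$ by a diagonal choice. The right one is Odell's theorem $^{(18)}$: every normalized weakly null sequence has a subsequence satisfying it. Renumber this subsequence from $0$. With (10), this proves (9).

*Step 2.* For $s\in[0,1]$ and $\lambda\in\Delta$ put

$$g_m(s)=\int_{1/N_m}^1\min(s,u)\,\frac{\omega(u)}u\,du,\qquad h(\lambda)=\sum_m\varepsilon_m\sum_{j\ge2N_m}g_m(\lambda_j).$$

Define

$$Z=\Big\{\tau y_0+\sum_{j\ge1}\lambda_jy_j:\ \lambda\in\Delta,\ h(\lambda)\le\tau<\infty\Big\},$$

and let $\Lambda$ send such a point to $\lambda$. Since $g_m(s)\le\omega(1)\,s\,(1+\log(1/s))$ and $\sum\varepsilon_m\le1$, property (P2) holds.

We verify (P1). Let $0\le a<b\le1$. The value of $s\mapsto\min(s,u)$ at $(a+b)/2$ exceeds the mean of its values at $a$ and $b$ only when $a<u<b$, and then by at most $(u-a)/2$. Also $(u-a)\,\omega(u)/u\le\omega(u-a)$. Hence

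$$0\le g_m\Big(\frac{a+b}2\Big)-\frac{g_m(a)+g_m(b)}2\le\frac12\int_a^b\omega(u-a)\,du\le\gamma(b-a). \tag{11}$$

The difference in (11) is zero when $b\le1/N_m$.

Let $x,y\in Z$, and put $\lambda=\Lambda x$, $\mu=\Lambda y$, $d=\|x-y\|$. The set

$$E_m=\{j\ge2N_m:\ \max(\lambda_j,\mu_j)>1/N_m\}$$

has at most $2N_m$ elements. By (9),

$$\sum_{j\in E_m}\gamma(|\lambda_j-\mu_j|)\le\gamma\Big(\sum_{j\in E_m}|\lambda_j-\mu_j|\Big)\le K_m^2\gamma(d).$$

By (11), it follows that

$$h\Big(\frac{\lambda+\mu}2\Big)\le\frac{h(\lambda)+h(\mu)}2+\sum_m\varepsilon_mK_m^2\gamma(d)=\frac{h(\lambda)+h(\mu)}2+\gamma(d).$$

So $z=(x+y)/2+\gamma(d)\,y_0$ belongs to $Z$ and satisfies (P1).

*Step 3.* It remains to show that $Z$ is closed; the continuity of $\Lambda$ follows from that of the coordinate functionals. Let

$$x^n=\tau_ny_0+\sum\lambda_j^ny_j\in Z,\qquad x^n\to x=\tau y_0+\sum\lambda_jy_j.$$

Then $\tau_n\to\tau$ and $\lambda^n_j\to\lambda_j$, so $\lambda_j\ge0$ and $\sum\lambda_j\le1$. Fix $m$, and split the indices $j\ge2N_m$ into two groups.

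For $s\le1/N_m$ we have $g_m(s)=sI_m$. By (8), the indices with $\lambda_j^n\le1/N_m$ therefore carry total mass at most $\tau_n/m$.

There are at most $N_m$ other indices. By (9), applied to $x^n-x$, their mass is at most $K_m\|x^n-x\|+\sum_{j\ge2N_m}\lambda_j$.

Add the indices $j<2N_m$ and let $n\to\infty$. We obtain

$$1\le\sum_j\lambda_j+\tau/m.$$

Since $m$ is arbitrary, $\lambda\in\Delta$. Fatou's lemma gives $h(\lambda)\le\tau$, so $x\in Z$. ∎

**7.** We now prove Theorem 5. By (P1), the set $\Lambda^{-1}(K)$ is closed and $\omega$-convex for every closed convex $K\subset\Delta$.

Enumerate the nonempty finite sequences of positive integers as $\sigma_1,\sigma_2,\dots$, so that $\sigma_1=(1)$ and the length $|\sigma_j|$ is at most $j$. Use these sequences as indices for the coordinates of $\Delta$. Let $K$ be the closed convex set of all $\lambda\in\Delta$ such that

$$\sum_{|\sigma|=1}\lambda_\sigma=\frac12,\qquad\sum_i\lambda_{\sigma i}=\frac{\lambda_\sigma}2\quad\text{for all }\sigma.$$

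To $\beta\in\mathbb N^{\mathbb N}$ corresponds the point $\lambda^\beta\in K$ that equals $2^{-|\sigma|}$ on the initial segments $\sigma$ of $\beta$ and vanishes elsewhere. By (P2), $\lambda^\beta\in\Lambda(Z)$.

Each of the Borel sets $A$ and $\{0,1\}^{\mathbb N}\setminus A$ is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$ ($^{(19)}$, Theorem 13.7). Take the graphs of the two maps, and prefix $1$ or $2$, respectively, to the sequence of integers. Their union is a closed set $P\subset\{0,1\}^{\mathbb N}\times\mathbb N^{\mathbb N}$. For each $s$ there is exactly one $\beta(s)$ with $(s,\beta(s))\in P$, and it begins with $1$ if and only if $s\in A$.

Let $T(s)$ consist of the sequences $\sigma$ that are initial segments of $\beta(s')$ for some $s'$ agreeing with $s$ in the first $|\sigma|$ places. Since $P$ is closed, $\beta(s)$ is the only infinite sequence all of whose initial segments lie in $T(s)$. Put

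$$K_n(s)=\{\lambda\in K:\ \lambda_{\sigma_j}=0\text{ whenever }j\le n\text{ and }\sigma_j\notin T(s)\}.$$

These closed convex sets decrease, and $K_n(s)$ depends only on the first $n$ places of $s$.

Their intersection is $\{\lambda^{\beta(s)}\}$. Indeed, let $\lambda$ lie in all of them and let $\lambda_\sigma>0$. By the equations defining $K$, the sequence $\sigma$ lies on an infinite branch along which $\lambda$ is positive. This branch lies in $T(s)$, so it is $\beta(s)$. The same equations then determine the values of $\lambda$.

Define $F^s$ by (4), with $C_n=\Lambda^{-1}(K_n(s))$ for $n\ge1$. Its set of minimizers is the nonempty $\omega$-convex set $\Lambda^{-1}(\lambda^{\beta(s)})$, so $F^s\in Q_\omega(X)$. Assertion a) follows from (4), and assertion b) from (P3). Theorem 5 is proved. ∎

We can now complete the proofs of Theorems 1–4. Suppose that the hypotheses of Theorem 5 hold and that $R$ regularizes $Q_\omega(X)$. Let $A$ be the set of sequences that are eventually zero, and let $s^n$ be $s$ with all places after the $n$-th replaced by zeros. The functions

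$$s\mapsto f\big(R(F^{s^n},2^{-n})\big)$$

are continuous, and by a) and b) they converge pointwise to $\mathbf 1_A$. This contradicts Baire's theorem, because $\mathbf 1_A$ has no point of continuity.

Since $L_p[0,1]$ contains $\ell_p$ isometrically, this proves a) ⇒ b) in Theorems 1, 2 and 4. Since constant moduli violate (2), it also proves a) ⇒ c) in Theorem 3.

For b) ⇒ c) in Theorem 3, suppose that $X$ lacks the uniform Banach–Saks property. Apply Lemma 2 with any constant modulus $\theta$, and use in (4) the sets

$$C_n=\Lambda^{-1}\{\lambda:\lambda_1=\dots=\lambda_n=0\},\qquad n\ge1.$$

By (P2), the resulting functional has a bounded minimizing sequence. Its infimum $0$ is not attained, since $\bigcap C_n=\varnothing$. All four theorems are proved. ∎

Theorem 5 also excludes schemes with repeated passages to the limit. If a solution were obtained by $k$ iterated limits of elements, each found from data of some positive accuracy, the same substitution would put $\mathbf 1_A$ in the $k$-th Baire class. For a suitable Borel set $A$ this is false.

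Theorems 1 and 2 cover every modulus with $\omega(0+)=0$ in every separable space. For $\omega(0+)>0$, the exact threshold has been found here only for the spaces of Theorem 4; in particular, we do not determine it for $L_p$ with $p>2$.

## CITED LITERATURE

¹ A. N. Tikhonov, DAN, **162**, No. 4, 763 (1965).

² V. F. Sholokhovich, *Unstable extremal problems and geometric properties of Banach spaces*, DAN (1970).

³ M. I. Kadec, Izv. vyssh. uchebn. zaved., Matematika, No. 6, 51 (1959).

⁴ C. Pöschl, E. Resmerita, O. Scherzer, *Discretization of variational regularization in Banach spaces*, arXiv:1004.2838 (2010).

⁵ M. V. Balashov, D. Repovš, J. Math. Anal. Appl., **371**, 113 (2010).

⁶ E. Michael, Math. Scand., **7**, 372 (1959).

⁷ R. E. Bruck, Israel J. Math., **38**, 304 (1981).

⁸ S. J. Dilworth, R. Howard, J. W. Roberts, Studia Math., **140**, 213 (2000).

⁹ Ja. Tabor, Jó. Tabor, Control and Cybernetics, **38**, 655 (2009).

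¹⁰ N. J. Kalton, Compositio Math., **37**, 243 (1978); M. Ribe, Proc. Amer. Math. Soc., **73**, 351 (1979).

¹¹ V. A. Vinokurov, Zhurn. vychisl. matem. i matem. fiz., **11**, No. 5, 1097 (1971).

¹² R. Kaufman, Fund. Math., **139**, 215 (1991).

¹³ J. R. Partington, Math. Proc. Cambridge Philos. Soc., **82**, 369 (1977).

¹⁴ J. H. Wells, L. R. Williams, *Embeddings and Extensions in Analysis*, Springer, 1975.

¹⁵ J.-L. Krivine, B. Maurey, Israel J. Math., **39**, 273 (1981).

¹⁶ F. Albiac, N. J. Kalton, *Topics in Banach Space Theory*, Springer, 2006.

¹⁷ G. Androulakis, E. Odell, Th. Schlumprecht, N. Tomczak-Jaegermann, Canad. J. Math., **57**, 673 (2005).

¹⁸ E. Odell, *On Schreier unconditional sequences*, Contemp. Math., **144**, 197 (1993).

¹⁹ A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
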